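# Personalised Differential Privacy: Pure Black Boxes of Width $k$ Are Worth $n^{\Theta(k)}$ Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The ProPer system of Ebadi, Sands and Schneider lets an analyst transform records one at a time and pass the results to arbitrary $\varepsilon$-differentially private black boxes. Each individual pays only for her own rows. We ask how much such programs can learn from $n$ records drawn independently from an unknown distribution on a finite set $X$.

The answer depends on the *width* of the queries. A query has width $k$ if, for example, it reads $k$ counters from each individual. Suppose that every query has width $k$ and satisfies pure differential privacy, and that personal budgets are bounded by a constant. We prove that the program can then be simulated, to any constant error, by $n^{O(k)}\log^2|X|$ statistical queries of tolerance $n^{-O(k)}$. Nothing is assumed about the form of the noise or the number of adaptive rounds. It follows that these programs need $2^{\Omega(d/k)}$ records to learn parities on $d$ bits.

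The exponent of the simulation is optimal up to a constant factor. For $k\le\log p/\log\log p$, identifying a line in $\mathbb F_p^2$ with these programs takes $p^{\Theta(1/k)}$ records.

**Keywords** differential privacy, provenance, statistical queries, lower bounds

## 1. Introduction

Systems such as PINQ [17] and Airavat [19] obtain differential privacy [8] by restricting how a program may touch the data. Their soundness arguments show that every accepted program is private. They do not tell us which private analyses can still be written. This paper studies that question for ProPer [9].

**ProPer-style Personal Budgets** ProPer keeps one budget per individual. Its transformations have *affine provenance*: each derived row comes from at most one individual. An $\varepsilon$-differentially private query costs Alice $\varepsilon$ for each of her rows in the queried table. If she cannot pay, her rows are silently left out. The analyst may ask any number of adaptive queries, and each may be an arbitrary private mechanism.

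**Limitations of Affine Provenance** The designers of ProPer note that affine provenance restricts client programs, and that a black box can be called when it gets in the way [9, §6.4, §8]. A black box that receives whole records can run any private algorithm, but then it does all the work. The purpose of a compositional system is to build complex analyses from simple parts. How much does each part have to see?

**Width** We measure this by a packing dimension which we call *width* (§3). Any private function of a count has width 1, and so does a Laplace sum. Any private function of a histogram with $k$ cells has width $k$.

Our results concern pure differentially private queries of width $k$, personal budgets bounded by a constant, and independent, identically distributed records.

- A program on $n$ records can be simulated to constant error by $n^{O(k)}\log^2|X|$ statistical queries of tolerance $n^{-O(k)}$ (Theorem 5.1). For fixed $k$, it can therefore be run with no trusted curator at all, using polynomially many records in $n$ and $\log|X|$.
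- Learning parities on $d$ bits needs $2^{\Omega(d/k)}$ records (Corollary 5.3). An unrestricted private algorithm needs $O(d)$ [15].
- Finding a line in $\mathbb F_p^2$ takes $p^{\Theta(1/k)}$ records for $k\le\log p/\log\log p$ (Theorem 6.1). This shows that the exponent of the simulation must be linear in $k$.

These are not consequences of a bound on communication. By taking $\varepsilon$ small, a program can pass every bit of every record to some black box many times over, and the boxes may compute highly non-smooth functions of what they see. The proof (§4) uses only their privacy guarantee and their width.

Related work is discussed in §7, and open questions in §8.

## 2. Differential Privacy and Statistical Queries

Records come from a finite set $X$ with $|X|\ge2$. Data sets and tables are finite multisets, and $S+x$ denotes $S$ with one more copy of $x$. Equal records are treated as different individuals. As in [9], every query has a finite range. Logarithms are to base 2.

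A query is *$\varepsilon$-differentially private* if adding or removing one row changes the probability of each answer by a factor of at most $\exp(\varepsilon)$. Tables that differ in $c$ rows then give a factor of at most $\exp(c\varepsilon)$.

For a distribution $D$ on $X$ we write $D\varphi=\mathbb E_{x\sim D}\,\varphi(x)$. Total variation distance is written $\mathrm{TV}$.

**Definition 2.1** (Statistical queries [16])**.** *A statistical query of tolerance $\tau$ is a function $\varphi:X\to[-1,1]$. An oracle for $D$ may answer it with any number within $\tau$ of $D\varphi$. A statistical query algorithm may be randomised and adaptive, but has no other access to $D$.*

We count queries and records, and place no bound on running time.

## 3. Programs of Bounded Width

### 3.1 The System Model

We call an individual's contribution to a query her *message*. Privacy is expressed through a metric on messages, as in [5].

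**Definition 3.1** (Query, width)**.** *A query consists of*

- *a finite metric space $(A,\rho)$ with a distinguished empty message $0$, where we write $|a|=\rho(a,0)$;*
- *a map $m:X\to A$; and*
- *a randomised function $Q$ on multisets of messages, with $Q(\cdot\mid Z+0)=Q(\cdot\mid Z)$ and*
$$Q(y\mid Z+a)\le \exp(\rho(a,a'))\,Q(y\mid Z+a')\qquad\text{for all } y,Z,a,a'. \tag{1}$$

*On a data set $S$ the answer is drawn from $Q(\cdot\mid m(S))$, where $m(S)$ is the multiset of messages of its records.*

*The query has* width $k$, *for an integer $k\ge1$, if the following holds for all $0<r\le R$: any set of messages with $|a|\le R$ and pairwise distances greater than $r$ has at most $(3R/r)^k$ elements.*

By (1), the set of possible answers does not depend on $Z$. We discard the impossible ones, so that $Q(y\mid Z)>0$ always.

**Definition 3.2** (Program)**.** *A program $\Pi$ makes a finite number $T$ of queries. The $t$-th query $(A_t,\rho_t,m_t,Q_t)$ is a function of the earlier answers $y_1,\dots,y_{t-1}$. The trace $y=(y_1,\dots,y_T)$ has probability*
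$$P(y\mid S)=\prod_t Q_t(y_t\mid m_t(S)).$$
*The program has* width $k$ *if all its queries do. It has* budget $b$ *if $\sum_t|m_t(x)|\le b$ for every record $x$ and every trace.*

We write $\Pi(D^n)$ for the distribution of the trace on $n$ independent records from $D$. A query with $A=\{0\}$ supplies random coins, so randomised programs are included. None of our bounds depends on $T$.

### 3.2 ProPer Fits the Model

**Proposition 3.3.** *A ProPer client with initial budgets at most $b$, run for finitely many steps, is a program with budget $b$. An arbitrary $\varepsilon$-differentially private primitive has*

*(i) width $k$ if the rows of its table take values in a set of size $k$, with any multiplicities;*

*(ii) width $k+s$ if such rows also carry an $s$-bit key, common to all rows of an individual;*

*(iii) width $k$ if each individual contributes at most one row, of $k$ bits.*

*A Laplace sum of values in $[-1,1]$ has width 1. The exponential mechanism with $k$ candidates and additive scores has width $k$.*

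*Proof.* ProPer's transformations preserve unions. By induction over the commands, the rows with provenance $x$ in each table, and the remaining budget of $x$, therefore depend only on $x$ and the earlier answers. For a live database we regard the batch in which a record arrives as one of its fields.

Let $m_t(x)$ be the rows of $x$ in the queried table if $x$ can pay for them, and $0$ otherwise. Absorb rows without provenance into $Q_t$. Let $\rho$ be $\varepsilon$ times the size of the symmetric difference. Then (1) holds, and $|m_t(x)|$ is exactly what ProPer charges $x$.

In case (i) the messages lie in a $k$-dimensional normed space, where comparing volumes bounds a packing by $(1+2R/r)^k$. In case (ii) they lie in a union of $2^s$ such spaces. In case (iii) there are at most $2^k+1\le3^k$ messages.

For a Laplace sum, take the message to be $\varepsilon$ times the sum of the individual's values. For the exponential mechanism with row scores in $[0,1]$ and weights $\exp(\varepsilon\cdot\text{score}/2)$, take $\varepsilon$ times her total score vector, under the maximum norm. In both cases (1) holds, and $|m_t(x)|$ is at most ProPer's charge. □

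The set of values in (i) may change from query to query. The transformations may perform any computation on the individual's record.

## 4. One Random Test Suffices

The main theorem says that a program cannot tell $D$ from a reference distribution $D_0$ unless a certain random statistical query has a noticeable chance of doing so.

**Theorem 4.1.** *For every $b\ge1$ there is a constant $C_b\ge8$ with the following property. Let $\Pi$ have width $k$ and budget $b$. Let $n\ge1$ and $0<\beta<1$, and put*
$$\tau=\Big(\frac{\beta}{C_b\,n}\Big)^{17k}.$$
*For every distribution $D_0$ there is a random function $\varphi:X\to[-1,1]$ such that, for every distribution $D$,*
$$\mathrm{TV}\big(\Pi(D^n),\Pi(D_0^n)\big)\le\beta+\tau^{-3}\Pr_\varphi\big[\,|D\varphi-D_0\varphi|>\tau\,\big].$$

### 4.1 Overview of the Proof

We change the records from $D_0$ to $D$ one at a time. Adding a record $x$ multiplies the probability of a trace by some factor. As a function of $x$, this factor is a natural candidate for $\varphi$. The difficulty is that it depends on the other records, some of which already come from the unknown $D$.

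We therefore attach to each query an imaginary *probe*, which reveals a little about the factor. We discard the runs in which the probes suggest that the factor separates $D$ from $D_0$.

The probes themselves depend on the data, so they change the factor that they are meant to monitor. Proposition 4.6 resolves this circularity: the changed factor is an average of random functions that can be generated from the same probes. Proposition 4.7 then shows that the probes rarely miss a separation.

### 4.2 Preliminary Definitions and Notation

Fix
$$L=\exp(b),\qquad U=\frac1{16Lb},\qquad \theta=\frac1{8k},\qquad J=\Big\lceil 2\log\frac{2nb}{\beta}\Big\rceil .$$
To *trim* a program is to replace every message with $|a|\le b2^{-J}$ by $0$.

**Proposition 4.2.** *On any data set of $n$ records, trimming changes the distribution of the trace by at most $\beta/4$ in total variation.*

*Proof.* Given the earlier answers, let $\Delta_t$ be the total size of the messages erased in round $t$. Then $\Delta_t\le nb2^{-J}$, and $\sum_t\Delta_t\le nb$ along every trace.

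By (1), the log-likelihood ratio of the two answer distributions lies in $[-\Delta_t,\Delta_t]$. Hoeffding's lemma bounds their relative entropy by $\Delta_t^2/2$. By the chain rule, the relative entropy of the traces is at most $n^2b^22^{-J}/2$. Pinsker's inequality gives a distance of at most $nb2^{-J/2}/2\le\beta/4$. □

For the rest of this section the program is trimmed, and unused nonzero messages are removed from each $A$. Thus $b2^{-J}<|a|\le b$ for all $a\ne0$. The next proposition is a standard chaining construction [7], and is the only place where the packing bound is used.

**Proposition 4.3** (Chains)**.** *For each query there is a finite set of* edges. *An edge $e$ has endpoints $e^+,e^-\in A$, a length $r_e\in(0,b]$ with $\rho(e^+,e^-)\le r_e$, and a weight $u_e>0$. Each message $a$ has a set of edges $\mathsf{path}(a)$. Writing $\partial_eh=h(e^+)-h(e^-)$, we have*

*(i) $h(a)=h(0)+\sum_{e\in\mathsf{path}(a)}\partial_eh$ for every $h:A\to\mathbb R$;*

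*(ii) $\sum_e u_e\le U$;*

*(iii) $\sum_{e\in\mathsf{path}(a)}r_eu_e^{-\theta}\le10\,(J/U)^{1/8}\,|a|$.*

*Proof.* For $0\le i<J$ put $R_i=b2^{-i}$, and let shell $i$ be the set of messages with $R_i/2<|a|\le R_i$. Let $N_{i,0}=\{0\}$. For $j\ge1$, let $N_{i,j}$ be a maximal subset of shell $i$ with pairwise distances greater than $R_i2^{-j}$. Stop when it is the whole shell. The width bound gives $|N_{i,j}|\le(3\cdot2^j)^k\le2^{3jk}$.

For $j\ge1$, each point of $N_{i,j}$ has a parent in $N_{i,j-1}$ within distance $2R_i2^{-j}$. Create an edge $e$ with that point as $e^+$ and its parent as $e^-$, and set
$$r_e=2R_i2^{-j},\qquad u_e=(U/J)\,2^{-4jk}.$$
The path of $a\neq0$ follows parents from the last level of its shell down to $0$. The path of $0$ is empty.

The sum in (i) telescopes. The total weight is at most $U\sum_{j\ge1}2^{-jk}\le U$. The sum in (iii) is at most $(J/U)^\theta\,2R_i\sum_{j\ge1}2^{-j/2}$, and $R_i<2|a|$. □

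### 4.3 Probes

Fix a query and one of its answers $y$. For a multiset $Z$ of messages define
$$h_Z(a)=\frac{Q(y\mid Z+a)}{Q(y\mid Z)}.$$
Then $h_Z(0)=1$ and $0<h_Z\le L$. By (1), $\ln h_Z(a)$ is 1-Lipschitz in $a$, and $\ln h_{Z+a}(c)$ is 2-Lipschitz in $a$ for every message $c$. Hence
$$|h_Z(a)-h_Z(a')|\le L\rho(a,a'),\qquad |h_{Z+a}(c)-h_{Z+a'}(c)|\le2L\rho(a,a'). \tag{2}$$

**Definition 4.4** (Probe)**.** *Let $\Omega$ consist of a blank symbol $\bot$ and the signed edges $(e,\pm)$. Define distributions on $\Omega$ by*
$$\mu_Z(e,\pm)=2u_e\,(2Lr_e\pm\partial_eh_Z),\qquad \nu_*(e,\pm)=2Lu_er_e,$$
*with the remaining mass on $\bot$. A* probe *is a sample from $\mu_Z$.*

*Let $K$ be the Markov kernel that keeps its input with probability $1/4$ and otherwise draws from $\nu_*$. Put $\nu_Z=\mu_ZK$, so that*
$$\nu_Z(e,\pm)=\tfrac12u_e\,(5Lr_e\pm\partial_eh_Z).$$
*Each symbol stands for a function on messages:*
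$$G_\bot(a)=1,\qquad G_{(e,\pm)}(a)=1\pm u_e^{-1}\,\mathbf 1[e\in\mathsf{path}(a)].$$

Since $|\partial_eh_Z|\le Lr_e$, we have
$$2Lu_er_e\le\mu_Z(e,\pm)\le6Lu_er_e. \tag{3}$$
The signed edges have total mass $8L\sum_eu_er_e\le1/2$ under $\mu_Z$, and half as much under $\nu_*$. So both are probability distributions, and $\mu_Z(\bot)$ does not depend on $Z$. Note that $K$ and $G$ do not depend on $Z$ either.

**Proposition 4.5.** *Put $\lambda=110L(J/U)^{1/8}$. For every $Z$,*

*(i) $K(\omega,\omega')\ge\frac12\nu_Z(\omega')$ for all $\omega,\omega'\in\Omega$;*

*(ii) $\mathbb E_{\omega'\sim\nu_Z}|G_{\omega'}(a)|^{1+\theta}\le1+\lambda|a|$ for all $a\in A$.*

*Proof.* By (3) and $\nu_*(\bot)\ge3/4$, we have $\mu_Z\le3\nu_*$. Thus $\nu_Z\le\frac32\nu_*$, while $K(\omega,\cdot)\ge\frac34\nu_*$. This proves (i).

The expectation in (ii) is at most
$$1+\sum_{e\in\mathsf{path}(a)}5Lu_er_e\,(2/u_e)^{1+\theta}\le1+11L\sum_{e\in\mathsf{path}(a)}r_eu_e^{-\theta}.$$
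Now apply Proposition 4.3(iii). □

Adding a message $a$ to $Z$ multiplies the joint probability of the answer $y$ and the probe $\omega$ by
$$g_\omega(a)=h_Z(a)\,\frac{\mu_{Z+a}(\omega)}{\mu_Z(\omega)}.$$

**Proposition 4.6** (Closure)**.** *For every $Z$ there is a coupling of $\omega\sim\mu_Z$ and $\omega^\circ\sim\nu_Z$ such that*
$$\mathbb E[G_{\omega^\circ}(a)\mid\omega]=g_\omega(a)\qquad\text{for all }a\in A.$$

*Proof.* We have $g_\omega(0)=1$ and $\mathbb E\,g_\omega=h_Z$. By (3), $0\le g_\omega\le3L$. The second inequality in (2) gives
$$\|\mu_{Z+a}-\mu_{Z+a'}\|_1=\sum_e4u_e\,|\partial_eh_{Z+a}-\partial_eh_{Z+a'}|\le16UL\,\rho(a,a')\le\rho(a,a').$$
Together with the first inequality, this yields
$$\mathbb E|g_\omega(a)-g_\omega(a')|=\|h_Z(a)\mu_{Z+a}-h_Z(a')\mu_{Z+a'}\|_1\le2L\rho(a,a').$$
In particular $\mathbb E|\partial_eg_\omega|\le2Lr_e$.

We draw $\omega^\circ$ in two steps. Given $\omega$, first choose $(e,\operatorname{sign}\partial_eg_\omega)$ with probability $u_e|\partial_eg_\omega|$, and $\bot$ otherwise. These probabilities sum to at most $3LU<1$. By Proposition 4.3(i), the chosen function has conditional mean $g_\omega$. The marginal distribution $\pi$ of this choice satisfies
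$$\pi(e,\pm)=\tfrac12u_e\big(\mathbb E|\partial_eg_\omega|\pm\partial_eh_Z\big).$$

The deficit $s_e=\nu_Z(e,\pm)-\pi(e,\pm)$ is therefore non-negative and the same for both signs. Also $\pi(\bot)=\nu_Z(\bot)+2\sum_es_e$.

In the second step, if $\bot$ was chosen, replace it by $(e,+)$ or $(e,-)$ with probability $s_e/\pi(\bot)$ each. The result has distribution $\nu_Z$. The conditional mean is unchanged, because $G_{(e,+)}+G_{(e,-)}=2G_\bot$. □

### 4.4 From Queries to Traces

To handle any number of queries we need a correlation inequality that is independent of dimension. It is a form of reverse hypercontractivity, whose general theory is due to Mossel, Oleszkiewicz and Sen [18], building on Borell. The case that we need has a short proof.

**Proposition 4.7.** *Let $(V_t,W_t)$, $1\le t\le T$, be independent pairs of finitely valued random variables. Suppose that the joint distribution of each pair is pointwise at least half the product of its marginals. Then for all sets $\mathcal A,\mathcal B$,*
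$$\Pr[V\in\mathcal A,\ W\in\mathcal B]\ge\Pr[V\in\mathcal A]^2\,\Pr[W\in\mathcal B]^2.$$

*Proof.* We show that $\mathbb E[F(V)^2H(W)^2]\ge(\mathbb EF)^2(\mathbb EH)^2$ for all $F,H\ge0$.

Let $T=1$. We may assume that both means are 1. Let $\sigma,\sigma'$ be the standard deviations. The joint distribution is an equal mixture of the product distribution and another coupling of the same marginals. Under the product, $\mathbb EF^2H^2\ge1+\sigma^2+\sigma'^2$. Under the other coupling, $\mathbb EF^2H^2\ge2\,\mathbb EFH-1\ge1-2\sigma\sigma'$. The average is at least 1.

For $T>1$, apply this to the last pair, conditionally on the others. Then apply the induction hypothesis to the averages of $F$ and $H$ over their last arguments. □

These propositions combine to give the theorem for trimmed programs.

**Lemma 4.8.** *If $\Pi$ is trimmed, then Theorem 4.1 holds with the additive term $\beta$ replaced by $\beta/2$, for the same $\tau$.*

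Appendix A contains the proof. Theorem 4.1 follows by applying Proposition 4.2 once under $D$ and once under $D_0$.

## 5. Narrow Programs Reduce to Statistical Queries

Tests that separate $D$ from a given guess can be turned into a simulation by multiplicative weights [10, 13].

**Theorem 5.1.** *Let $\Pi$ have width $k$ and budget $b\ge1$, and let $n,\beta,\tau$ be as in Theorem 4.1. There is an algorithm making $\tau^{-O(1)}\log^2|X|$ statistical queries of tolerance $\tau/4$ whose output, for every $D$ and every oracle for $D$, is within total variation distance $3\beta$ of $\Pi(D^n)$.*

*Proof.* Put $N=1+\lceil8\tau^{-2}\ln|X|\rceil$. Start with $D_0$ uniform and work in phases.

In each phase, draw and ask $\lceil\ln(N/\beta)/(\beta\tau^3)\rceil$ independent tests $\varphi$ for the current $D_0$. Suppose that some answer differs from $D_0\varphi$ by more than $3\tau/4$, with sign $s$. Then multiply $D_0$ by $\exp(s\tau\varphi/2)$, normalise, and begin a new phase. If no answer does so, output a sample from $\Pi(D_0^n)$.

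At an update we have $s(D\varphi-D_0\varphi)\ge\tau/2$. By Hoeffding's lemma, the relative entropy of $D$ with respect to $D_0$ falls by at least $\tau^2/4-\tau^2/8$. It starts at no more than $\ln|X|$, so there are at most $N$ phases.

If $\mathrm{TV}(\Pi(D^n),\Pi(D_0^n))>2\beta$, then by Theorem 4.1 each test forces an update with probability at least $\beta\tau^3$. The probability of ever stopping at such a $D_0$ is therefore at most $\beta$. □

A statistical query can be answered by randomised response on a fresh batch of individuals, whose size is polynomial in the inverse tolerance and logarithmic in the inverse failure probability [15]. This gives the following.

**Corollary 5.2.** *Under the same assumptions, $\Pi(D^n)$ can be sampled to within $4\beta$ by a sequentially interactive, 1-locally private protocol on $(C_bn/\beta)^{O(k)}\log^2|X|$ independent records from $D$.*

For lower bounds we use Theorem 4.1 directly. Given distributions $D_0$ and $(D_v)_{v\in\mathcal V}$, and taking $v$ uniform, put
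$$\kappa=\sup_{\varphi:X\to[-1,1]}\mathbb E_v\,(D_v\varphi-D_0\varphi)^2 .$$

**Corollary 5.3.** *Let $|\mathcal V|\ge6$. Suppose that a program of width $k$ and budget $b\ge1$ identifies $v$ from $D_v^n$ with probability at least $2/3$. Then*
$$n\ge\kappa^{-1/(85k)}/(8C_b).$$
*In particular, identifying a parity on $d\ge3$ bits from uniform examples needs $n\ge2^{d/(85k)}/(8C_b)$.*

*Proof.* Under $D_0$ the program outputs $v$ with average probability at most $1/6$. So $\mathbb E_v\,\mathrm{TV}(\Pi(D_v^n),\Pi(D_0^n))\ge1/2$. Theorem 4.1 with $\beta=1/4$, and Markov's inequality, give $\kappa\tau^{-5}\ge1/4$. The bound follows by rearranging.

For parities, let $D_0$ be uniform on pairs $(z,s)\in\{0,1\}^d\times\{\pm1\}$. Then $D_v$ has density $1+s(-1)^{\langle v,z\rangle}$ relative to $D_0$. The functions $s(-1)^{\langle v,z\rangle}$ are orthonormal, so Bessel's inequality gives $\kappa\le2^{-d}$. □

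## 6. A Matching Example

### 6.1 Finding a Line

Let $p$ be a large prime and put $\ell=2\lceil\log p\rceil$. An unknown line $w=\alpha z+\alpha'$ over $\mathbb F_p$ is described by $\ell$ bits. Each record consists of a uniform point $(z,w)$ on this line and an independent uniform key of $10\ell$ bits. The task is to identify the line.

The exponential mechanism over all lines needs only $O(\log p)$ records. Lines are a known source of hardness for statistical queries, although two samples determine one [10, 11].

**Theorem 6.1.** *Fix $b\ge1$, and let $1\le k\le\log p/\log\log p$. A program of width $k$ and budget $b$ that finds the line with probability at least $2/3$ needs $\Omega(p^{1/(85k)})$ records. There is a ProPer program of width $k$ and budget 1 that finds it with probability at least $0.9$ from $O(p^{17/k})$ records.*

*Proof of the lower bound.* Let $D_0$ be uniform, and average a test $\varphi$ over the key. Then
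$$D_v\varphi-D_0\varphi=\frac1p\sum_z\big(\varphi(z,\alpha z+\alpha')-\mathbb E_w\varphi(z,w)\big).$$
For a uniform line $v=(\alpha,\alpha')$ the summands are pairwise independent, with mean zero and variance at most 1. So $\kappa\le1/p$, and Corollary 5.3 applies. □

### 6.2 The Program

The program carries out a join inside a black box by writing each point into the counters.

*Proof of the upper bound.* Number the points $0\le i<p^2$ and put
$$\mathsf{code}(i)=4p^6+2p^2i^2+i\ \in[4p^6,6p^6).$$
A sum of codes lies in $[8p^6,12p^6)$ exactly when it has two terms. In that case it determines $i+i'$ and $i^2+i'^2$, and hence the two points.

Put $B=\lceil(6p^6)^{1/k}\rceil$ and $\varepsilon=1/(kB\ell)$. Transform each record into a table over $\{0,\dots,k-1\}$, in which the multiplicity of $j$ is the $j$-th base-$B$ digit of its code. This transformation preserves unions and produces at most $kB$ rows per individual. The $k$ counts of any resulting table determine the sum of the codes in it.

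Let $n$ be the least power of two above $C\varepsilon^{-2}\log\ell$, where $C$ is a large absolute constant. Split the individuals into $n$ groups by the first $\log n$ bits of their keys. Call a group *good* if it has exactly two members and their points differ.

For each group and each of the $\ell$ bits of the line, make the following query on the group's table. If the group is good, compute the line through its points, take the required bit $s\in\{\pm1\}$, and return a random sign with mean $\varepsilon s/3$. Otherwise return a fair sign.

This query depends only on $k$ counts. All its probabilities lie between $(1-\varepsilon/3)/2$ and $(1+\varepsilon/3)/2$, so it is $\varepsilon$-differentially private. Each individual pays at most $\ell kB\varepsilon=1$, so no row is dropped. The program outputs each bit by a majority vote over the groups.

A group is good with probability $\frac12(1-1/n)^{n-1}(1-1/p)\ge1/6$. Changing one record changes the number of good groups by at most 2. By McDiarmid's inequality, at least $n/10$ groups are good, except with probability $\exp(-\Omega(n))$. Given such data, Hoeffding's inequality bounds the error probability of each vote by $\exp(-n\varepsilon^2/1800)$. A union bound over the $\ell$ bits gives success probability $0.9$.

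Finally, $B\le12p^{6/k}$ and $k\le\log p\le p^{1/k}$. Hence $n=O(k^2B^2\ell^2\log\ell)=O(p^{17/k})$, and the keys are long enough. □

**Corollary 6.2.** *For $p$ and $k$ as above, suppose that an algorithm simulates this program to within $0.1$ using $N$ statistical queries of tolerance $\tau$. Then $N/\tau^2\ge p/2=n^{\Omega(k)}$.*

*Proof.* Let the oracle answer $D_0\varphi$ whenever that is valid. Fix the algorithm's coins and consider the run in which every answer is of this form. Since $\kappa\le1/p$, this is the actual run for all but a fraction $N/(p\tau^2)$ of the lines. The average success probability is thus at most $N/(p\tau^2)+p^{-2}$, and it must be at least $0.8$. □

Here $\log|X|=O(\log p)$. So the exponent $O(k)$ in Theorem 5.1 cannot be replaced by $o(k)$.

### 6.3 Limitations

The simulation concerns independent, identically distributed records, and is not claimed to be computationally efficient. Each query must satisfy pure differential privacy by itself. A mechanism that keeps secret state across calls, such as the sparse vector technique, is covered only as a single query, whose width may be large. The exponents match only up to a constant factor, and $C_b$ grows rapidly with $b$.

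## 7. Related Work

Earlier work falls into four groups: systems, reductions to statistical queries, lower bounds for aggregation, and the techniques used here.

**Systems with Personal Budgets** The model abstracts ProPer [9], which builds on PINQ [17]. Feldman and Zrnic [12] extend individual accounting to Rényi differential privacy. These works establish soundness. Blum, Dwork, McSherry and Nissim [4] show that noisy sums can implement statistical query algorithms. Theorem 5.1 gives a converse under pure accounting, for all primitives of bounded width.

**Reductions to Statistical Queries** Kasiviswanathan et al. [15] prove that local privacy and statistical queries are polynomially equivalent. Joseph et al. [14] reduce local protocols that revisit individuals under a summed budget to sequential ones. In both works each randomiser sees one individual, so records remain independent given the trace. That independence fails for a black box which sees everybody.

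Ben-David and Dichterman [3], and Steinhardt, Valiant and Wager [20], simulate protocols that extract few bits from each sample. Their cost is exponential in the total number of bits extracted from a sample, which is unbounded in our model.

**Lower Bounds for Aggregation** Cheu and Ullman [6] prove an $\Omega(2^{d/2})$ bound for agnostic parity learning in the one-pass pan-private model and the robust shuffle model. Their exponent is sharp, whereas ours is not, but those models do not revisit records over many rounds. Asi et al. [2] give lower bounds for selection through a Gaussian aggregation oracle. Abbe et al. [1] relate gradient methods to statistical queries when the precision is coarse compared with the sampling error. Both of these works fix the form of the answers. We know of no earlier bound of this kind for arbitrary private primitives composed adaptively under personal budgets.

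**Techniques** The hybrid over records and the use of $\kappa$ follow [6]. Discarding runs in which a warning occurs resembles the "identical until bad" arguments of cryptography. Chaining [7], reverse hypercontractivity [18], the multiplicative weights reduction [10, 13] and the hardness of lines [10, 11] are all known. The new step is the probe and its closure property, Proposition 4.6.

## 8. Conclusion

We have studied programs with constant personal budgets and pure black-box queries of width $k$, run on $n$ independent, identically distributed records. Up to logarithmic factors in the size of the domain, they can be simulated by $n^{O(k)}$ statistical queries, and the linear exponent is necessary. Asking more queries does not compensate for asking narrow ones.

**On Single Rows** The matching example uses multiplicities. If each individual contributes one row of $k$ bits, Theorem 5.1 still applies, but we do not know whether it is tight. The true cost might be polynomial in $n$ and $2^k$.

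**On Other Accounting Rules** The proof uses the linear sum of charges to control the moments in Proposition 4.5(ii). Whether a similar theorem holds for arbitrary black boxes under quadratic accounting [12] is left open.

## A. Proof of Main Lemma (4.8)

*Proof.* We define the test, bound the effect of changing one record, and sum over the records.

**Step 1: Constants.** Put $\gamma=\beta/(8n)$ and $\Lambda=\gamma/\tau$. Since $C_b\ge8$, we have $\Lambda\ge(C_bn/\beta)^{16k}$, and so $\Lambda^\theta\ge(C_bn/\beta)^2$.

Now $\lambda b=O_b(J^{1/8})$ and $J\le2\log(n/\beta)+O_b(1)$. Hence $\exp(\lambda b)\le cn/\beta$ for some $c$ depending only on $b$. Choosing $C_b^2\ge16c$ gives
$$2\exp(\lambda b)\,\Lambda^{-\theta}\le\gamma. \tag{4}$$

**Step 2: The test.** A complete trace $y$ determines every query and its answer. It therefore determines the objects of Definition 4.4 in every round. For a data set $S$, let $\mu^y_S$ and $\nu^y_S$ be the products over $t$ of the round-$t$ distributions $\mu_{m_t(S)}$ and $\nu_{m_t(S)}$. Let $K^y$ be the product of the kernels, so that $\nu^y_S=\mu^y_SK^y$.

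For a sequence of symbols $\omega'$, put
$$f_{y,\omega'}(x)=\prod_tG_{\omega'_t}(m_t(x)),$$
and let $\varphi_{y,\omega'}$ be $f_{y,\omega'}/\Lambda$ clipped to $[-1,1]$.

To draw the test, sample in turn
$$S\sim D_0^n,\qquad y\sim P(\cdot\mid S),\qquad \omega\sim\mu^y_S,\qquad \omega'\sim K^y(\omega,\cdot),$$
and return $\varphi_{y,\omega'}$. This does not involve $D$.

For all $y$, $S$ and $x$, Proposition 4.5(ii) and the budget give
$$\mathbb E_{\omega'\sim\nu^y_S}|f_{y,\omega'}(x)|^{1+\theta}\le\prod_t(1+\lambda|m_t(x)|)\le\exp(\lambda b).$$
Pointwise we have $|f-\Lambda\varphi|\le|f|^{1+\theta}\Lambda^{-\theta}$. So by (4),
$$\mathbb E_{\omega'\sim\nu^y_S}|f_{y,\omega'}(x)-\Lambda\varphi_{y,\omega'}(x)|\le\gamma/2. \tag{5}$$

**Step 3: Safe probes.** Now fix $D$, and define
$$\mathsf{Hit}_y=\{\omega':|D\varphi_{y,\omega'}-D_0\varphi_{y,\omega'}|>\tau\},\qquad \mathsf{Safe}_y=\{\omega:K^y(\omega,\mathsf{Hit}_y)\le\tau^3\}.$$
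Neither set depends on the data set.

For any $S$, draw $\omega\sim\mu^y_S$ and $\omega'\sim K^y(\omega,\cdot)$. By Proposition 4.5(i), the pairs $(\omega_t,\omega'_t)$ satisfy the hypothesis of Proposition 4.7. Thus
$$\mu^y_S(\mathsf{Safe}_y)^2\,\nu^y_S(\mathsf{Hit}_y)^2\le\Pr[\omega\in\mathsf{Safe}_y,\ \omega'\in\mathsf{Hit}_y]\le\tau^3\mu^y_S(\mathsf{Safe}_y).$$
It follows that
$$\min\{\mu^y_S(\mathsf{Safe}_y),\ \nu^y_S(\mathsf{Hit}_y)\}\le\tau. \tag{6}$$

**Step 4: One record.** Put $w(y,S)=P(y\mid S)\,\mu^y_S(\mathsf{Safe}_y)$. Fix $y$ and $S$. By the definition of $g$, taken at $Z=m_t(S)$ in round $t$,
$$P(y\mid S+x)\,\mu^y_{S+x}(\omega)=P(y\mid S)\,\mu^y_S(\omega)\prod_tg_{\omega_t}(m_t(x)).$$

Couple $\omega\sim\mu^y_S$ with $\omega^\circ\sim\nu^y_S$ by applying Proposition 4.6 independently in each round. This coupling does not depend on $x$, and
$$w(y,S+x)=P(y\mid S)\;\mathbb E\big[\mathbf 1[\omega\in\mathsf{Safe}_y]\,f_{y,\omega^\circ}(x)\big].$$

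Average this over $x\sim D$ and over $x\sim D_0$, and subtract. By (5), replacing $f$ by $\Lambda\varphi$ changes the difference of the expectations by at most $\gamma$. The quantity $|D\varphi-D_0\varphi|$ is at most $\tau$ outside $\mathsf{Hit}_y$, and at most 2 everywhere. By (6), the event that $\omega\in\mathsf{Safe}_y$ and $\omega^\circ\in\mathsf{Hit}_y$ has probability at most $\tau$ under any coupling. Therefore
$$\big|\mathbb E_{x\sim D}\,w(y,S+x)-\mathbb E_{x\sim D_0}\,w(y,S+x)\big|\le(\gamma+\Lambda\tau+2\Lambda\tau)\,P(y\mid S)=4\gamma\,P(y\mid S). \tag{7}$$

**Step 5: All records.** Let $w_i(y)$ be the mean of $w(y,S)$ when $i$ records come from $D$ and $n-i$ come from $D_0$. Averaging (7) over the $n-1$ records common to two consecutive hybrids, and summing over $y$, gives
$$\sum_y|w_i(y)-w_{i-1}(y)|\le4\gamma .$$

Write $P_0=\Pi(D_0^n)$ and $P_D=\Pi(D^n)$. Since $w_0\le P_0$ and $w_n\le P_D$,
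$$\mathrm{TV}(P_0,P_D)=\sum_y\big(P_0(y)-P_D(y)\big)^+\le\sum_y\big(P_0(y)-w_0(y)\big)+4n\gamma .$$

The last sum is the probability that $\omega\notin\mathsf{Safe}_y$ in the experiment of Step 2. By Markov's inequality it is at most
$$\tau^{-3}\Pr[\omega'\in\mathsf{Hit}_y]=\tau^{-3}\Pr_\varphi\big[\,|D\varphi-D_0\varphi|>\tau\,\big].$$
As $4n\gamma=\beta/2$, the lemma follows. □
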